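# A Sharp Depth Threshold for Training Fully Connected Neural Networks from Subnets

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training often relies on workers that can neither hold the whole model nor give up their data. Independent subnet training (IST) and related methods send each worker a part of the network and hope that the part can stand in for the whole. For deep nonlinear networks, it has not been known when this is possible.

We answer this question in the worst case over fully connected networks of width $N$ with bounded spectral norms and a sigmoidal activation. The answer changes at depth $(1+o(1))\log^*N$. Below this depth, a random subnet with any fixed fraction of the neurons reproduces the output of the full network, provided that it is evaluated with suitable noise. IST then optimizes the true loss up to an arbitrarily small uniform error. At depth $\log^*N+O(1)$, there are networks that take one bit per parameter to store and predict their labels well, yet every predictor described by $0.99$ bits per parameter has correlation at most $\exp(-N^{1/8})$ with the label. This holds for every encoding. Consequently, workers that receive such a description and do not disclose their examples cannot efficiently learn even the sign of the output layer.

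## 1 Introduction

Data parallel training of a neural network (NN) places a copy of the model on every worker. This is not an option when the data must remain on small devices behind slow links. Yuan et al. [1] call this setting *mandatory distribution* and propose IST for it. The hidden neurons are divided at random among $n$ workers, each worker trains the narrow subnet that it receives, and the division is redrawn periodically.

The method presumes that a subnet computes roughly what the full NN computes. The argument for this in [1] covers a linear layer and leaves out the activation function. The resulting mismatch is handled in practice by normalization, and in theory by assuming that the gradient bias is small. Later work showed that IST has an irreducible bias even on quadratics [2].

Two questions remain. Can a better use of the same subnets remove the mismatch in a deep nonlinear NN? If it cannot, would a sketch, a distilled model, or some other short description do better?

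**A threshold in depth.** We show that the two questions have a common answer. Let $\mathrm{tow}_0(t)=t$ and $\mathrm{tow}_{j+1}(t)=2^{\mathrm{tow}_j(t)}$, and let $\log^*N$ be the least $j$ with $\mathrm{tow}_j(1)\ge N$. If the width exceeds a tower of exponentials whose height is about the depth, the subnets of IST suffice. If the tower is slightly shorter, no short description does.

**Contributions.**

- We give a randomized forward pass with which a subnet approximates any spectrally bounded NN of sufficient width (Theorem 1). It needs no randomness in the weights and no assumption on the inputs or their dimension.
- We construct spectrally bounded NNs of depth $\log^*N+O(1)$ that lose essentially all predictive power when shortened by any constant fraction, in any encoding (Theorem 2). This gives a lower bound for all training protocols with short messages and restricted replies (Corollary 2).
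- The two results meet. For the same learning task, the number of examples needed jumps from one to $\Omega(\exp(N^{1/8}))$ within $\log^*\log^*N+O(1)$ layers (Corollary 3). Thus random subnets attain, to first order, the largest depth that any encoding can.

## 2 Training via Noisy Subnets

### 2.1 Methodology

**Notation.** The NN has input dimension $N_0$, $L$ hidden layers of width $N$, and a scalar output:

$$h^0=x,\qquad h^l=\phi(W_lh^{l-1}+b_l),\qquad f_\theta(x)=W_{L+1}h^L+b_{L+1}.$$

It has $P$ parameters in total. We write $\|\cdot\|$ for the root-mean-square norm of a vector and for the matrix norm that this induces. On square matrices, this is the spectral norm $\|\cdot\|_{\rm op}$. The Euclidean and Frobenius norms are written $|\cdot|$.

Let $\Theta_R$ be the set of parameters with $\|W_l\|\le R$ for $2\le l\le L+1$. This is the usual scaling for feature learning [3]. The first layer and the biases are unrestricted. Throughout, $\xi$ denotes an independent standard Gaussian vector.

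**Constructing Subnets.** As in IST, each hidden neuron is assigned independently and uniformly to one of $n$ workers. Inputs and the output are shared. A worker with neuron sets $S_1,\dots,S_L$ receives the corresponding submatrices $W_l^S$ and biases $b_l^S$.

**Evaluating Subnets.** The worker starts from $\hat z^1=W_1^Sx+b_1^S$ and computes

$$
\begin{aligned}
\hat h^l_j&=T_l\,\Psi_l(\hat z^l_j,U^l_j),\\
\hat z^{l+1}&=W^S_{l+1}\hat h^l+b^S_{l+1}+T_l\big(4R^2I-W_{l+1}^S(W_{l+1}^{S})^\top\big)^{1/2}\xi^l\qquad(l<L),\\
\hat f_\theta(x)&=W^S_{L+1}\hat h^L+b_{L+1}.
\end{aligned}\tag{1}
$$

The $U_j^l$ are independent and uniform on $(0,1)$. The numbers $T_l$ and the random activations $\Psi_l$ are defined in Appendix A. They do not depend on the weights, the data, or the width.

**Training Subnets.** Workers backpropagate through (1). The partition and the exchange of parameters are those of IST.

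### 2.2 Additional Considerations

**Why Noise Helps.** Suppose that every neuron of the full NN adds strong Gaussian noise to its output. The law of that output then depends only weakly on the input. It can therefore be written as a mixture in which the neuron ignores its input with probability $1-1/n$. A neuron that ignores its input need not be on the worker.

The next layer must undo this noise. It does so by deconvolution, which increases the noise level exponentially. Repeating the step at each layer produces a tower. The output layer averages the noise away once $N$ exceeds that tower.

### 2.3 Analysis

A worker receives $NN_0/n+(L-1)N^2/n^2+O(LN)$ parameters on average, as in IST. The main additional computation is one matrix square root per layer.

**Accuracy Guarantees.** If

$$N\ \ge\ \mathcal T:=\mathrm{tow}_L\big((2nLR^L/\varepsilon)^C\big)\tag{2}$$

for an absolute constant $C$, then $\mathbb E(\hat f_\theta(x)-f_\theta(x))^2\le\varepsilon^2$ for all $\theta\in\Theta_R$ and all $x$. Subnet gradients are then unbiased for an objective that is uniformly within $\varepsilon$ of the true one. Formal statements are in Appendix B.

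## 3 Limits of Partial Models

### 3.1 Setup and Details

**Messages.** A server holds one NN from a publicly known class. In each exchange, it sends a worker a message $\mathsf m$ of $M$ bits, chosen adaptively. Everything that the worker holds about the model counts toward these $M$ bits. The meaning of a message may depend on the class in any way, and computation is unlimited.

**Replies.** Replies must be restricted, since otherwise workers could upload their data. We consider two standard restrictions.

- *Averaged replies.* The message selects a statistic $q_{\mathsf m}(x,y)\in[-1,1]$. The server learns its mean up to an adversarial error $\tau$ [4]. This is the usual idealization of mini-batch gradients.
- *Individual replies.* The worker draws a fresh example and sends a reply $u$ with probability $p(u\mid \mathsf m,x,y)$, where $\sum_u\sup_{x,y}p(u\mid \mathsf m,x,y)\le e^\beta$. This covers short replies, and also $\beta$-locally private replies of any length.

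**The Sign Problem.** The server's NN has outputs in $[-1,1]$, labels are $\pm1$, and $|\mathbb E[yf(x)]|\ge0.8$. The server must find the sign of $\mathbb E[yf(x)]$. This is about the simplest training task there is: the hidden layers are already right, and the output layer is right up to sign.

### 3.2 Results and Analysis

**Sample complexity.** Fix $\rho\in(0,1)$, and allow messages of $\rho P$ bits and replies of one bit. For parameters of fixed word length, the worst-case cost of the sign problem is as follows.

| Depth limit | Messages | Examples |
|---|---|---|
| $\log^*N-\log^*\log^*N-C$ | random subnets | $1$ |
| $\log^*N+C$ | arbitrary | $\Omega(\exp(N^{1/8}))$ |

**The hard networks.** The label is split into shares by a concatenated secret sharing scheme. Each level is decoded by one layer of bounded norm, and it reduces the probability of a leak from $\delta$ to $\exp(-c/\sqrt\delta)$. The shares are then masked using a dense random first layer. We show that any short description of that layer leaves, in effect, independent Gaussian noise on every share.

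**Discussion.** The threshold is a worst-case, asymptotic statement, and (1) is not offered as a practical algorithm. Since $\log^*N$ grows so slowly, the practical lesson is the negative one. Norm bounds alone cannot justify training on partial models, so a guarantee at realistic widths must use further structure.

The hard NNs have input dimension polynomially larger than $N$, and their data distribution depends on their weights. The positive result requires a bounded activation. The negative result extends to ReLU, with half the bit budget per parameter, because $\min(\max(t,0),1)$ is a difference of two ReLUs.

## 4 Related work

Beyond [1], subnet training has been analyzed for quadratics [2], for one hidden layer in the kernel regime [5], and under assumptions on the error caused by masking [6]. In mean-field two-layer NNs and in large ResNets, the effect of masks on the forward pass can vanish in the limit [7, 8]. In $\Theta_R$, masks can perturb preactivations by a constant amount at every width. Manita et al. [9] express an NN exactly through its masked subnetworks, at a cost exponential in its size. Yao [10] applies their identity to small modules to build NNs that tolerate dropout.

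Compression theorems are known under noise stability [11], for restricted classes of dense NNs [12], and at a cost exponential in the input dimension [13]. Lower bounds are known for linear prediction from few attributes [14]. We know of no earlier result that locates the depth at which partial models fail.

The proofs use several existing ideas. Band-limited deconvolution kernels come from statistics [15]. Lemma 1 combines packed secret sharing [16] with bounded indistinguishability [17]. Concatenation with growing block lengths appears in fault tolerance [18], and depth $\log^*N$ appears for circuits that encode good codes [19]. Masking by a long random string recalls bounded-storage cryptography [20]. Lemma 3 is in the spirit of [21], and Lemma 5 plays the role of a measure decomposition such as [22]. The Hermite calculation in Appendix C.4 follows the statistical query method of [23].

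## 5 Conclusion

For spectrally bounded NNs, a fixed fraction of the model can replace the whole up to depth $(1+o(1))\log^*N$, and in general no further. Below the threshold, the random partition of IST is enough. Above it, no encoding is. It remains open whether the same threshold holds for arbitrary encodings when $N_0=O(N)$.

## Appendix A. The Random Activation

Let $\phi$ be 1-Lipschitz with $|\phi|\le1$. Fix $n\ge2$, $R\ge1$ and $\varepsilon\in(0,1)$, and put $\varepsilon_0=\varepsilon/(2LR^L)$.

Fix an even Schwartz probability density with compactly supported Fourier transform. An example is the normalized square of the transform of an even bump function. Let $\kappa$ be its rescaling to variance $\varepsilon_0^2/2$. Starting from $V_1=0$, define

$$\widehat{\kappa_l}(\omega)=\widehat\kappa(\omega)e^{V_l\omega^2/2},\qquad B_l=\max\Big\{\int|\kappa_l|,\int|\kappa_l'|\Big\},$$

$$T_l=(100nB_l/\varepsilon_0)^2,\qquad \pi_l=\frac{\varepsilon_0^2}{4T_l^2},\qquad V_{l+1}=4R^2T_l^2.$$

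The function $\kappa_l$ is real and has integral one, and its convolution with $\mathcal N(0,V_l)$ is $\kappa$. Rescaling by $\varepsilon_0$ and bounding two derivatives of the Fourier transform gives

$$1\le B_l\le (C/\varepsilon_0)\exp(CV_l/\varepsilon_0^2).\tag{3}$$

With $p_0$ the standard normal density, set

$$p_l(z,s)=(1-\pi_l)\int\kappa_l(u-z)\,p_0\Big(s-\frac{\phi(u)}{T_l}\Big)du+\frac{\pi_l}2\big(p_0(s-1)+p_0(s+1)\big),$$

$$p_l^{\rm in}(z,s)=n\,p_l(z,s)-(n-1)\,p_0(s).$$

**Property 1 (Validity).** *For each $z$, $p_l^{\rm in}(z,\cdot)$ is a positive probability density. Its quantile function $\Psi_l(z,\cdot)$ is continuously differentiable and 1-Lipschitz in $z$.*

*Proof.* We drop the index $l$ from the constants. The integral of $p_l^{\rm in}(z,\cdot)$ is one. Put $w(s)=1+\pi\cosh s$ and

$$\Delta(u,s)=\exp\big(s\phi(u)/T-\phi(u)^2/2T^2\big)-1.$$

We claim that

$$B\,|\Delta(u,s)|\le B\big(e^{(|s|+1)/T}-1\big)\le w(s)/(8n).\tag{4}$$

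If $|s|+1\le T/(16nB)$, this follows from $e^a-1\le2a$ on $[0,1]$. Otherwise, let $X=nB/\varepsilon_0\ge1$. Then $|s|\ge T/(32nB)\ge312X$, so

$$e^{|s|/2}\ge 64\cdot10^8X^6\ge16nB/\pi.$$

The middle term of (4) is therefore at most $Be^{|s|/2}\le\pi e^{|s|}/(16n)$, which proves the claim.

Since $ne^{-1/2}\ge1$ and $n\pi\le1/8$, we obtain

$$\frac{p_l^{\rm in}}{p_0}=1-n\pi+n(1-\pi)\int\kappa_l(u-z)\Delta(u,s)\,du+n\pi e^{-1/2}\cosh s\ \ge\ \tfrac34w(s).$$

Likewise, (4) gives $|\partial_zp_l^{\rm in}|\le p_0w/8$.

For $s,t\ge0$ we have $(p_0w)(s+t)\le(p_0w)(s)e^{t-t^2/2}$, and $\int_0^\infty e^{t-t^2/2}dt<5$. The same holds in the negative tail. Integrating over the tail beyond $s$ shows that the $z$-derivative of the distribution function is at most $\frac58(p_0w)(s)$ in absolute value. The implicit function theorem gives $|\partial_z\Psi_l|\le5/6$. ∎

Define a *shadow neuron* of layer $l$ as follows. On input $z$, with probability $1-\pi_l$ it outputs $\phi(z+\zeta)$, where $\zeta\sim\kappa$. Otherwise it outputs $\pm T_l$ with a uniform sign. Call its output $H$.

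**Property 2 (Exact simulation).** *We have $\mathbb E(H-\phi(z))^2\le\varepsilon_0^2$. If $\tilde z\sim\mathcal N(z,V_l)$ and $s\sim p_l(\tilde z,\cdot)$, then $T_ls$ has the law of $H+T_l\xi$.*

*Proof.* The mean squared error is at most $\varepsilon_0^2/2+\pi_l(T_l^2+1)\le\varepsilon_0^2$. Averaging $p_l(\tilde z,s)$ over $\tilde z$ replaces $\kappa_l$ by $\kappa$, and the result is the density of $H/T_l+\xi$. ∎

**Property 3 (Growth).** *If the constant in (2) is large enough, then $T=\max_{l\le L}T_l$ satisfies $2^{T^5}\le\mathcal T$.*

*Proof.* We have $T_l\ge n^2/\varepsilon_0^2$ and $R\le1/\varepsilon_0$. Hence (3) gives $T_{l+1}\le2^{C_1T_l^4}$. For a large absolute $C_2$, the numbers $u_l=(C_2T_l)^5$ then satisfy $u_{l+1}\le2^{u_l}$. Finally, $u_1\le(n/\varepsilon_0)^C$ because $V_1=0$. ∎

## Appendix B. Guarantees and Lower Bounds

**Assumption 1 (Bounded Lipschitz activation).** *The function $\phi$ is 1-Lipschitz and $|\phi|\le1$.*

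**Assumption 2 (Sigmoidal activation).** *The function $\phi$ is nondecreasing and not constant.*

Both assumptions hold for $\tanh$, the logistic function, and the clipped ReLU. We measure parameters by $\|\theta\|=\max_l\max\{\|W_l\|,\|b_l\|\}$, and gradients by the dual norm.

**Theorem 1.** *Suppose that Assumption 1 holds, $n\ge2$, $R\ge1$, $0<\varepsilon<1$ and $N\ge\mathcal T$. Then, for all $\theta\in\Theta_R$ and all $x$,*

$$\mathbb E\big(\hat f_\theta(x)-f_\theta(x)\big)^2\le\varepsilon^2,$$

*where the expectation is over the partition and the noise. If $\|x\|\le1$, there is also a random variable $\Lambda$ with $\mathbb E\Lambda^2\le\mathcal T$ such that $|\hat f_{\theta'}(x)-\hat f_\theta(x)|\le\Lambda\|\theta'-\theta\|$ for all $\theta'\in\Theta_{3R/2}$.*

**Corollary 1.** *In the setting of Theorem 1, let $\ell(\cdot,y)$ be differentiable and 1-Lipschitz, and take any data distribution with $\|x\|\le1$ and finite risk. Put $\mathcal L(\theta)=\mathbb E\ell(f_\theta(x),y)$ and $\hat{\mathcal L}(\theta)=\mathbb E\ell(\hat f_\theta(x),y)$. Then $|\hat{\mathcal L}-\mathcal L|\le\varepsilon$ on $\Theta_R$. The gradient computed by a worker, padded with zeros, is unbiased for $\nabla\hat{\mathcal L}$ and has second moment at most $\mathcal T$.*

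Thus IST with one local step and the forward pass (1) is SGD on $\hat{\mathcal L}$. Any progress on $\hat{\mathcal L}$ is progress on the true loss, up to $2\varepsilon$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $0<\gamma<1/2$. There are constants $R$ and $C$, depending only on $\phi$ and $\gamma$, such that the following holds for all large $N$. There is an architecture with $N_0\le N^{16}$ and $L\le\log^*N+C$, a finite class $\{f_A:A\in\mathcal W\}$ of NNs in $\Theta_R$, and distributions $\mathcal D_A$ with labels $\pm1$, such that:*

1. *Each parameter takes at most two values within the class. Every $A$ satisfies $|f_A|\le1$ and $\mathbb E_{\mathcal D_A}[yf_A(x)]\ge0.8$.*
2. *For every measurable $q:\mathbb R^{N_0}\to[-1,1]$, all but a $2^{-(1-\gamma)P}$ fraction of $A\in\mathcal W$ satisfy*
$$\big|\mathbb E_{\mathcal D_A}[y\,q(x)]\big|\le\tau:=\exp(-N^{1/8}).$$

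Now fix any family of $2^{(1-2\gamma)P}$ predictors. By a union bound, for almost every $A$, none of them has correlation above $\tau$.

**Corollary 2.** *Let the server hold $f_A$, with $A$ uniform in $\mathcal W$. Let the data follow either $\mathcal D_A$ or $\mathcal D_A$ with negated labels, with equal probability. A protocol with messages of $(1-2\gamma)P$ bits solves the sign problem with probability at most:*

- *$\frac12+2^{-\gamma P}$, after any number of averaged replies of tolerance $\tau$;*
- *$\frac12+te^\beta\tau+2^{-\gamma P}/\tau$, after $t$ individual replies.*

**Corollary 3.** *Under Assumptions 1 and 2, fix $\rho\in(0,1)$, a word length $w\ge1$, and a sufficiently large $R$. Consider classes in $\Theta_R$ in which each parameter takes at most $2^w$ values. Require success probability $2/3$ on the sign problem, with messages of $\rho P$ bits and replies of one bit. There is a constant $C$ such that, for large $N$:*

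- *one example suffices for every class with $2\le L\le\log^*N-\log^*\log^*N-C$;*
- *$\Omega(\exp(N^{1/8}))$ examples are necessary for some class with $L\le\log^*N+C$.*

## Appendix C. Proofs of the Guarantees and Lower Bounds

### C.1 Proof for noisy subnets

*Proof of Theorem 1.* We compare the subnet with two random versions of the full NN.

The *noisy NN* has all $N$ neurons in each layer. It starts from $\tilde z^1=W_1x+b_1$, draws $\tilde h^l_j/T_l$ independently from $p_l(\tilde z_j^l,\cdot)$, and sets

$$\tilde z^{l+1}=W_{l+1}\tilde h^l+b_{l+1}+T_l(4R^2I-W_{l+1}W_{l+1}^\top)^{1/2}\xi^l,\qquad\tilde f=W_{L+1}\tilde h^L+b_{L+1}.$$

Since $p_l=\frac1np_l^{\rm in}+(1-\frac1n)p_0$, we may generate it by first drawing the sets $S_l$. Neurons in $S_l$ use $p_l^{\rm in}$, and the others output independent $\mathcal N(0,T_l^2)$ variables.

Condition on the sets and on the outputs of the retained neurons up to layer $l$. Write the rows of $W_{l+1}$ indexed by $S_{l+1}$ as $[\,W'\ W''\,]$, where $W'=W^S_{l+1}$. The retained part of $\tilde z^{l+1}$ is then Gaussian, with the mean given in (1) and covariance

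$$T_l^2\big(W''W''^\top+4R^2I-W'W'^\top-W''W''^\top\big)=T_l^2\big(4R^2I-W'W'^\top\big).$$

So the retained neurons follow (1) exactly. Given the sets, $\tilde f$ equals $\hat f$ plus independent centered noise. Therefore $\mathbb E(\hat f-f)^2\le\mathbb E(\tilde f-f)^2$.

The *shadow NN* is the original NN with every neuron replaced by an independent shadow neuron. Let $Z^l$ and $H^l$ be its preactivations and activations. We claim that

$$\tilde z^l\overset d=Z^l+\sqrt{V_l}\,\xi,\qquad \tilde h^l\overset d=H^l+T_l\xi.\tag{5}$$

The first identity holds for $l=1$. It implies the second, by Property 2 applied to each coordinate conditionally on $Z^l$. The second implies the first for $l+1$, because the two noise covariances add up to $4R^2T_l^2I$.

Let $e_l=(\mathbb E\|H^l-h^l\|^2)^{1/2}$. Property 2 gives $e_1\le\varepsilon_0$ and $e_l\le\varepsilon_0+Re_{l-1}$, so $Re_L\le\varepsilon/2$. Since $|W_{L+1}|\le R/\sqrt N$, (5) yields

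$$\big(\mathbb E(\tilde f-f)^2\big)^{1/2}\le\varepsilon/2+RT/\sqrt N\le\varepsilon.$$

The last step uses $N\ge\mathcal T\ge T^3\ge4R^2T^2/\varepsilon^2$.

For the Lipschitz bound, run (1) at $\theta$ and $\theta'$ with the same randomness, and pad hidden vectors with zeros to length $N$. We use the inequality

$$\|X^{1/2}-X'^{1/2}\|_{\rm op}\le\frac{\|X-X'\|_{\rm op}}{2\sqrt a}\qquad\text{for }X,X'\succeq aI.$$

With $a=7R^2/4$, it shows that the square roots in (1) differ by at most $\|\theta'-\theta\|$. By Property 1, the preactivations of layer $l$ therefore differ by at most $\Lambda_l\|\theta'-\theta\|$, where

$$\Lambda_1=2,\qquad\Lambda_{l+1}=\tfrac32RT\Lambda_l+\|\hat h^l\|+1+T\|\xi^l\|.$$

Here $\hat h^l$ is evaluated at $\theta$, and $\xi^L=0$. By (5), $\mathbb E\|\hat h^l\|^2\le T^2+2$. Thus each step multiplies the $L^2$ norm of $\Lambda_l$ by at most $T^2$. Since $L\le T$, we get $\mathbb E\Lambda_{L+1}^2\le4T^{4L}\le2^{T^5}\le\mathcal T$. ∎

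*Proof of Corollary 1.* We have $|\hat{\mathcal L}-\mathcal L|\le\mathbb E|\hat f-f|\le\varepsilon$. For fixed randomness, $\hat f_\theta$ is differentiable in $\theta$ by Property 1. The variable $\Lambda$ bounds the gradient and justifies differentiation under the expectation. ∎

### C.2 Sharing a label

From now on, constants may depend on $\phi$ and $\gamma$, and $N$ is large. Let $\chi$ be the increasing affine rescaling of $\phi$ that has limits $\pm1$ at $\pm\infty$. We build NNs with activation $\chi$, since the rescaling can be absorbed into the next layer. Fix $\lambda\ge60$ such that $\mathrm{sign}(t)\chi(t)\ge0.99$ for $|t|\ge\lambda/4$.

**Property 4 (A sign hidden from low frequencies).** *There are $\omega_0>0$ and a random variable $\zeta$ with $\mathbb E\zeta^4<\infty$ and $\mathbb P(\zeta=1)\ge0.99$, whose characteristic function is even on $[-\omega_0,\omega_0]$.*

*Proof.* Take a real even Schwartz function $k_0$ whose Fourier transform equals one on $[-1,1]$. Let $k_1(t)=\omega_0k_0(\omega_0t)$ and $\varrho(t)=k_1(t+1)-k_1(t-1)$. The function $\varrho$ is odd, and its positive part has integral at most $\omega_0\int|k_0'|$. This is at most $0.01$ for small $\omega_0$.

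Let the law of $\zeta$ be proportional to $\delta_1+\varrho_+(t)\,dt$. This law minus its reflection is proportional to

$$(\delta_1-\delta_{-1})-k_1*(\delta_1-\delta_{-1}),$$

whose Fourier transform vanishes on $[-\omega_0,\omega_0]$. ∎

Put $c_0=\omega_0/\lambda$. Fix a power $\alpha$ of $1/2$ with $3\lambda^4\alpha\,\mathbb E\zeta^4\le1$.

**One block.** Let $m\ge1/\alpha$ be a power of two. Let $H$ consist of $\alpha m$ rows of an $m\times m$ Hadamard matrix, divided by $\sqrt m$. A *key* is a signed permutation matrix $\Pi$ of order $\alpha m$. To encode $a\in\{\pm1\}^{\alpha m}$, set

$$a'=\Pi^\top a,\qquad z_i=\lambda a_i'\zeta_i,\qquad u=H^\top z,$$

where the $\zeta_i$ are independent copies of $\zeta$. Given $u$, draw independent shares $h_j\in\{\pm1\}$ with means $\sin u_j$. The decoder maps an estimate $\hat h$ of $h$ to $\hat a=\Pi\chi(H\hat h)$. We call $a\odot\hat a$ the *gain* of the estimate $\hat a$.

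**Lemma 1.**

*(a) For every key, the joint law of any set of at most $c_0\sqrt m$ shares does not depend on $a$.*

*(b) Let the key be uniform and let $\hat h=g\odot h$. The gain of $\hat a$ is a function of $g$ and of encoding variables whose joint law does not depend on $a$. Suppose that the $g_j\in[-1,1]$ are i.i.d. with mean $\mu\ge1/2$, independently of the key and the encoding. Then every coordinate of the gain has mean at least $0.95$.*

*Proof.* (a) For $|I|\le c_0\sqrt m$, we have $\mathbb E\prod_{j\in I}h_j=\mathbb E\prod_{j\in I}\sin u_j$. Expanding the sines gives a fixed linear combination of terms $\prod_i\mathbb E\exp(\mathrm i\,a_i't_i\zeta_i)$ with $|t_i|\le\lambda|I|/\sqrt m\le\omega_0$. By Property 4, these terms do not depend on $a'$. Such moments determine the joint law.

(b) The vector $a'$ is uniform and independent of the permutation part of $\Pi$. The gain is that permutation applied to $a'\odot\chi(Y)$, where $Y=H(g\odot h)$. This proves the first claim.

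Given $z$, each $Y_i$ has variance at most one, and $Y$ has mean $\mu z+\mu H(\sin u-u)$. The $z_i$ are i.i.d. and symmetric, so $\mathbb Eu_j^4\le3\lambda^4\alpha^2\mathbb E\zeta^4\le\alpha$. Using $|\sin t-t|\le t^2$, we get

$$\mathbb E|Y-\mu z|^2\le\alpha m+\sum_j\mathbb Eu_j^4\le2\alpha m.$$

For a uniform index $i$, it follows that $\mathbb P(|Y_i-\mu z_i|>\lambda/4)\le32/\lambda^2\le0.01$. Since $\zeta_i=1$ with probability at least $0.99$, we have $a_i'Y_i\ge\lambda/4$ with probability at least $0.98$. The mean gain is at least $0.98\cdot0.99-0.02\ge0.95$. ∎

**A tree of blocks.** Let $\Gamma(t)$ be the least power of two that is at least $\max\{1/\alpha,(1+\ln t)^2/c_0^2\}$. Fix a large constant $m_*$ such that $\Gamma(t)\le(\log_2t)^3\le\sqrt t$ for $t>m_*$.

Start from the least power of two that is at least $N^{1/3}$, and apply $\Gamma$ until the value is at most $m_*$. List the values in increasing order as $m_1,\dots,m_r$. Each application of $\Gamma$ takes $t^{1/4}$ to at most $\log_2(t^{1/4})$. Hence

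$$r\le\log^*N+C,\qquad m_1\le m_*,\qquad m_{i+1}\le e^{c_0\sqrt{m_i}-1},\qquad \bar m:=\prod_im_i\le N^{2/5}.\tag{6}$$

A *tree* for a label $y$ consists of arrays $X^r,\dots,X^0$, where $X^i$ is indexed by

$$[\alpha m_1]\times\dots\times[\alpha m_i]\times[m_{i+1}]\times\dots\times[m_r].$$

Every entry of $X^r$ equals $y$. We obtain $X^{i-1}$ by encoding each line of $X^i$ in direction $i$ independently, with its own key. The $\bar m$ entries of $X^0$ are the shares. They are decoded by applying the block decoders in the order $i=1,\dots,r$.

**Lemma 2.** *Let $V_0=(em_*)^2$.*

*(a) Fix the keys. Let $s$ list the shares of at most $N/\bar m$ independent trees for the same label $y$. The laws of $s+\sqrt{V_0}\,\xi$ under $y=1$ and $y=-1$ are within total variation distance $\delta:=N\exp(-c_0N^{1/6})$.*

*(b) Let the keys be independent and uniform. Multiply the shares of a tree by i.i.d. gains in $[-1,1]$ of mean at least $1/2$, independent of the tree and its keys. Then every decoded entry of $X^r$ has mean gain at least $0.95$.*

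*Proof.* (a) The laws $\mathcal N(\pm1,V_0)$ are at distance $\delta_0\le1/(em_*)$, so they share a component of mass $1-\delta_0$. The observation can therefore be simulated by *exposing* each share independently with probability $\delta_0$ and reading only the exposed shares.

Call a block of level $i$ *broken* if more than $c_0\sqrt{m_i}$ of its entries in $X^{i-1}$ are exposed. In that case, call its entries in $X^i$ exposed. Fix the exposed sets. By Lemma 1(a), the conditional law of the exposed part of $X^{i-1}$ given $X^i$ depends only on the exposed part of $X^i$. So the law of the observation does not depend on $y$ unless a block of level $r$ is broken.

Let $\delta_i$ be the probability that a block of level $i$ is broken. Whether an entry of $X^{i-1}$ is exposed depends only on the share positions that agree with it in coordinates $i,\dots,r$. Hence the $m_i$ entries of a block are exposed independently. If $m_i\delta_{i-1}\le1/e$, a union bound over sets of $\lfloor c_0\sqrt{m_i}\rfloor+1$ entries gives $\delta_i\le e^{-c_0\sqrt{m_i}}$. By (6), this holds at every level by induction. There are at most $N$ blocks of level $r$, which proves (a).

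(b) Consider encoding and then decoding an array on $[\alpha m_1]\times\dots\times[\alpha m_i]$ through the lowest $i$ levels. We claim that the law of the resulting gain array does not depend on the input, and that each entry has mean at least $1/2$. This holds for $i=0$.

For $i\ge1$, level $i$ produces $m_i$ slices, which are processed independently. By induction, their gain arrays are i.i.d. and independent of the level-$i$ keys and encoding. Each block of level $i$ has one entry in each slice, always at the same position. Lemma 1(b) now proves the claim, with mean at least $0.95$. ∎

### C.3 The hard networks

Put $\gamma_1=\gamma^2/300$ and $\kappa_*=\gamma_1^4/144$. Call a positive semidefinite $d\times d$ matrix $\Sigma$ *spread* if

$$\|\Sigma\|_{\rm op}\le25,\qquad\max_j\Sigma_{jj}\le4,\qquad\operatorname{tr}\Sigma\ge15\gamma_1d.$$

Let $e$ be uniform on $\{0,1\}^d$, and let $E=\mathrm{diag}(e)$. The next lemma turns noise in some directions into noise in all directions.

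**Lemma 3.** *There are constants $\alpha_0\in(0,\gamma/4]$ and $c>0$ with the following property. For $k\le\alpha_0N$ and $d=N-k$, there is a $k\times d$ matrix $F$ with orthonormal rows such that every spread $\Sigma$ satisfies*

$$\mathbb P_e\big(FE\Sigma EF^\top\succeq\kappa_*I\big)\ge1-\exp(-cN).$$

*Proof.* Fix a $(\gamma_1^2/60)$-net of the unit sphere of $\mathbb R^k$ with at most $(180/\gamma_1^2)^k$ points. Take $F$ Haar distributed. For a net point $a$, the vector $w=F^\top a$ has the law of $\xi/|\xi|$. Except with probability $\exp(-c'd)$, all but $\gamma_1d$ of its coordinates satisfy $|w_j|\ge\gamma_1/(4\sqrt d)$. Here $c'$ depends only on $\gamma$. For small $\alpha_0$, we can therefore fix an $F$ for which this holds at every net point.

Let $\Sigma$ be spread. At least $3\gamma_1d$ indices have $\Sigma_{jj}\ge3\gamma_1$, and at most $\gamma_1d$ indices have $|w_j|>(\gamma_1d)^{-1/2}$. So there is a set $I$ of at least $\gamma_1d$ indices on which

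$$\Sigma_{jj}\ge3\gamma_1,\qquad\gamma_1/(4\sqrt d)\le|w_j|\le(\gamma_1d)^{-1/2}.$$

Condition on $e$ outside $I$. As a function of the remaining coordinates, $|\Sigma^{1/2}Ew|$ is convex with Lipschitz constant $\ell=5/\sqrt{\gamma_1d}$. Its second moment is at least $\frac14\sum_{j\in I}\Sigma_{jj}w_j^2\ge3\gamma_1^4/64$.

Talagrand's inequality [24] states that a convex $\ell$-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by more than $t$ with probability at most $4\exp(-t^2/4\ell^2)$. So the variance is $O(1/d)$, and $|\Sigma^{1/2}Ew|\ge\gamma_1^2/6$ except with probability $\exp(-c''d)$. Again, $c''$ depends only on $\gamma$.

Decrease $\alpha_0$ if necessary, and take a union bound over the net. Then every unit vector $a$ satisfies $|\Sigma^{1/2}EF^\top a|\ge\gamma_1^2/6-5\gamma_1^2/60=\sqrt{\kappa_*}$. ∎

Let $k$ be the largest multiple of $\bar m$ that is at most $\alpha_0N$. Put

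$$d=N-k,\qquad K=d^{16},\qquad\sigma^2=2V_0/\kappa_*,\qquad\eta=0.01.$$

Call $A\in\{\pm1\}^{d\times K}$ *admissible* if $\|A\|_{\rm op}\le2\sqrt K$. Hoeffding's inequality for the entries of $AA^\top$ shows that at least half of all sign matrices are admissible.

**The data.** Draw a uniform label $y$, and let $X\in\{\pm1\}^k$ list the shares of $k/\bar m$ independent trees for $y$. With one more key $\Pi_0$ of order $k$, put $s=\Pi_0^\top X$. Draw $v\sim\mathcal N(0,I_K)$ and $e$ independently, and set

$$u=Av/\sqrt K,\qquad o=s-\sigma FEu+\eta\xi.\tag{7}$$

The input is $x=(v,e,o')$, where $o'=o+\sigma c_1F(e-\frac12\mathbf 1)$ for a constant $c_1$ chosen below. This defines $\mathcal D_A$.

*Proof of Theorem 2, part 1.* Choose $t_0$ at which $\chi$ has a positive derivative, and define

$$\iota_a(t)=a\,\frac{\chi(t_0+t/a)-\chi(t_0)}{\chi'(t_0)}.$$

As $a\to\infty$, $\iota_a(t)\to t$ locally uniformly, and $|\iota_a(t)|\le C|t|$ for all $a$. So $\mathbb E(\iota_a(Z)-Z)^2\to0$ uniformly over variables $Z$ whose fourth moments obey a common bound.

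Up to affine rescaling, the first layer computes the $d+k=N$ values

$$u'_j=\iota_{a_1}\big(u_j+a_2(1-e_j)\big),\qquad o_i''=\iota_{a_3}(o'_i).$$

Set $c_1=\iota_{a_1}(+\infty)$. Each $u_j$ is standard normal. By choosing $a_1$ and then $a_2$ large, we make $u'_j$ as close as we wish in $L^2$ to $e_ju_j+c_1(1-e_j)$. For admissible $A$, the fourth moments of the $o_i'$ are then bounded by a constant, and we choose $a_3$ last.

By (7), and since $d/k$ is bounded, constants $a_1,a_2,a_3$ suffice to ensure that

$$\tilde s:=o''+\sigma F\big(u'-\tfrac{c_1}2\mathbf 1\big)\quad\text{satisfies}\quad\mathbb E|\tilde s-s|^2\le4\cdot10^{-4}k.\tag{8}$$

The second layer computes $\chi(\lambda\tilde s)$, so that $\Pi_0\chi(\lambda\tilde s)$ estimates $X$. The next $r$ layers apply the block decoders, with each key absorbed into the following weight matrix. At level $i$, each of the $\alpha^ik$ neurons is copied $\alpha^{-i}$ times, and the following layer reads the average of the copies. Every layer after the first thus has $k$ active neurons, and the remaining neurons have zero weights. The output $f_A$ is the average of all decoded top entries.

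The decoding matrices have norm $\alpha^{-1/2}$, the second matrix has constant norm, and the output row has norm $\sqrt{N/k}$. So $f_A$ lies in $\Theta_R$ for a constant $R$, with $|f_A|\le1$ and $L=r+2$. Moreover, $N_0=K+N\le N^{16}$ and $P=(1+o(1))NK$.

To bound the accuracy, let all keys be independent and uniform. Then $s$ is uniform, and it is independent of the trees and of the permutation part of $\Pi_0$. The gains of the estimate of $X$ are therefore a uniform permutation of $g=s\odot\chi(\lambda\tilde s)$, independent of the trees and their keys.

By (8), with probability at least $0.992$, at most $k/5$ coordinates have $|\tilde s_i-s_i|>1/2$. In that case, the entries of $g$ have average at least $1/2$. Given such a $g$, the gains within one tree are $\bar m$ samples without replacement. They are within total variation distance $\bar m^2/k=o(1)$ of i.i.d. samples. Lemma 2(b) gives

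$$\mathbb E[yf_A(x)]\ge0.992\cdot0.95-0.008-o(1)\ge0.9.$$

Fix keys for which this bound holds on average over admissible $A$. Let $\mathcal W$ be the set of admissible $A$ with correlation at least $0.8$. It contains at least half of the admissible matrices, so $|\mathcal W|\ge2^{dK-2}$. Only the weights $A_{ij}/(a_1\sqrt K)$ vary within the class. ∎

### C.4 Short descriptions

The next lemma shows that any large set of weight matrices contains many members whose deviations from a common center are large and nearly orthogonal.

**Lemma 4.** *Let $\mathcal A$ be a finite nonempty set of $d\times K$ matrices. Let $\bar A$ maximize $Z(B)=\sum_{A\in\mathcal A}\exp(-|A-B|^2/2d)$ over all real matrices $B$. Let $\nu$ be the law on $\mathcal A$ with weights proportional to $\exp(-|A-\bar A|^2/2d)$. Then $\nu$ has mean $\bar A$, and*

$$\mathbb E_\nu\exp\langle B,A-\bar A\rangle\le\exp(d|B|^2/2)\qquad\text{for all }B.$$

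*Proof.* The inequality is a rearrangement of $Z(\bar A+dB)\le Z(\bar A)$. Its first-order term at $B=0$ gives the mean. ∎

**Lemma 5.** *Let $\mathcal A$ be a set of at least $2^{\gamma dK/2}$ admissible matrices. There are a matrix $A_0$, a spread matrix $\Sigma$, and members $A_1,\dots,A_Q\in\mathcal A$ with $Q\ge\exp(d^2)$, such that $D_i=(A_i-A_0)/\sqrt K$ satisfy*

$$D_iD_i^\top=\Sigma,\qquad\|D_iD_{i'}^\top\|_{\rm op}\le2d^{-4}\quad(i\ne i').$$

*Proof.* Take $\bar A$ and $\nu$ from Lemma 4. As a mean of admissible matrices, $\bar A$ has entries in $[-1,1]$ and spectral norm at most $2\sqrt K$.

Since $|A-\bar A|^2\le4dK$, every atom of $\nu$ has mass at most $\exp(2K)/|\mathcal A|$. So $\nu$ has at least $\gamma dK/4$ bits of entropy. A sign with mean $t$ has at most $\sqrt{1-t^2}$ bits of entropy. Subadditivity and Cauchy–Schwarz therefore give

$$dK-|\bar A|^2\ge\gamma^2dK/16.\tag{9}$$

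For $|B|^2\le4dK$, Lemma 4 and a Chernoff bound give

$$\mathbb P_\nu\big(|\langle B,A-\bar A\rangle|>Kd^{-5}\big)\le2\exp(-d^4/8).$$

Draw $\lceil\exp(d^3)\rceil$ independent matrices from $\nu$. By a union bound, with positive probability the following two statements hold.

- For any two draws $A$ and $A'$, every entry of $(A-\bar A)(A'-\bar A)^\top$ is at most $Kd^{-5}$ in absolute value.
- Every draw has $|\langle\bar A,A-\bar A\rangle|\le Kd^{-5}$. By (9), it then has $|A-\bar A|^2\ge\gamma^2dK/16-2Kd^{-5}$.

Round the entries of $\bar A$ to the nearest multiples of $1/K$ to obtain $A_0$. This changes each entry of the normalized Gram matrices by $O(1/K)$.

The matrix $(A-A_0)(A-A_0)^\top$ takes at most $(9K^3)^{d^2}$ values. So at least $\exp(d^2)$ draws share one value $K\Sigma$. These draws satisfy the required bound for $i\ne i'$. Finally, $\Sigma_{jj}\le4$, $\|D_i\|_{\rm op}\le5$ and $\operatorname{tr}\Sigma\ge\gamma^2d/20=15\gamma_1d$, so $\Sigma$ is spread. ∎

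*Proof of Theorem 2, part 2.* The input is a fixed function of $(v,e,o)$, so we regard $q$ as a function of these variables. Let $G(A)=\mathbb E_{\mathcal D_A}[yq]$. Suppose that $G(A)>\tau$ for at least $2^{\gamma dK/2}$ members of $\mathcal W$, and apply Lemma 5 to them. We will show that the average of the $G(A_i)$ is below $\tau$, which is a contradiction.

*Step 1: conditioning on $e$.* Put $J=\sigma FE$. By Lemma 3, except with probability $\exp(-cN)$, we have

$$2V_0I\preceq J\Sigma J^\top\preceq25\sigma^2I.$$

Fix such an $e$, and define

$$\Omega=J\Sigma J^\top+\eta^2I,\qquad B_i=\Omega^{-1/2}JD_i.$$

Then $\|B_i\|_{\rm op}\le\vartheta$ for a constant $\vartheta<1$, and $\|B_iB_{i'}^\top\|_{\rm op}\le d^{-3}$ for $i\ne i'$. For $\omega\in\mathbb R^k$, let

$$\psi(v,\omega)=\mathbb E_{y,s}\Big[y\,q\big(v,e,\ s-JA_0v/\sqrt K-\Omega^{1/2}\omega\big)\Big].$$

This function is bounded by one and does not depend on $i$.

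For $|t|\le1$, let $\Phi_i(t)=\mathbb E\psi(v,\omega)$, where $v$ and $\omega$ are jointly Gaussian, each is standard, and $\mathbb E[\omega v^\top]=tB_i$. At $t=1$, we may take $\omega=\Omega^{-1/2}(JD_iv-\eta\xi)$. By (7), it follows that $\Phi_i(1)=\mathbb E_{\mathcal D_{A_i}}[yq\mid e]$. Let $\Phi$ be the average of the $\Phi_i$.

*Step 2: $\Phi$ is small near zero.* Let $|t|\le1/2$. Given $v$, the vector $\Omega^{1/2}\omega$ is Gaussian with covariance $\Omega-t^2J\Sigma J^\top\succeq V_0I$, and it is independent of $(y,s)$. The argument of $q$ is therefore a randomized function of $s+\sqrt{V_0}\,\xi$. Since $s$ is a fixed signed permutation of the shares, Lemma 2(a) gives

$$|\Phi(t)|\le\delta\qquad(|t|\le1/2).\tag{10}$$

*Step 3: $\Phi$ is nearly a polynomial.* We use the multivariate Mehler formula [25, Ch. 4]. Identify the Hermite polynomials of degree $j$ with symmetric $j$-tensors. Conditional expectation from functions of $\omega$ to functions of $v$ then acts in degree $j$ as $t^j\,\mathrm{Sym}^j(B_i^\top)$.

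Let $\mathcal K_{i,j}(v,\omega)$ be the Hilbert–Schmidt kernel of $\mathrm{Sym}^j(B_i^\top)$. Take inner products in $L^2$ of the product Gaussian measure. Kernels of different degrees are orthogonal, and

$$|\langle\mathcal K_{i,j},\mathcal K_{i',j}\rangle|=\big|\operatorname{tr}\mathrm{Sym}^j(B_iB_{i'}^\top)\big|\le\binom{k+j-1}{j}\|B_iB_{i'}^\top\|_{\rm op}^j.$$

Since $\sum_j\binom{k+j-1}j\vartheta^{2j}=(1-\vartheta^2)^{-k}$ is finite, the kernel expansion converges in $L^2$ for $|t|\le1$. Writing $\bar{\mathcal K}_j$ for the average over $i$, we have $\Phi(t)=\sum_jt^j\langle\psi,\bar{\mathcal K}_j\rangle$.

Let $j_0=\lceil N^{1/7}\rceil$. Separating the pairs $i\ne i'$ from the pairs $i=i'$ gives

$$\sum_{j>j_0}\|\bar{\mathcal K}_j\|_{L^2}^2\le\sum_{j>j_0}(kd^{-3})^j+Q^{-1}(1-\vartheta^2)^{-k}\le d^{-2j_0}.$$

Hence, on $[-1,1]$, the function $\Phi$ is within $d^{-j_0}$ of a polynomial of degree $j_0$.

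*Step 4: extrapolation.* By the extremal property of Chebyshev polynomials, a polynomial of degree $j_0$ that is bounded by one on $[-\frac12,\frac12]$ is bounded by $4^{j_0}$ at $1$. Together with (10), this gives

$$|\Phi(1)|\le4^{j_0}(\delta+d^{-j_0})+d^{-j_0}=o(\tau).$$

Averaging over $e$ adds at most $\exp(-cN)=o(\tau)$. This is the required contradiction.

The same argument applies to $-q$. So the fraction of $A\in\mathcal W$ with $|G(A)|>\tau$ is at most $8\cdot2^{-(1-\gamma/2)dK}$. Since $dK\ge(1-\gamma/4-o(1))P$, this is at most $2^{-(1-\gamma)P}$. ∎

### C.5 Proof of the threshold

*Proof of Corollary 2.* Fix any shared randomness. Call $A$ *bad* for $q$ if it violates part 2 of Theorem 2.

For averaged replies, write $q_{\mathsf m}(x,y)=q^0_{\mathsf m}(x)+yq^1_{\mathsf m}(x)$, where $|q^1_{\mathsf m}|\le1$. Except with probability $2^{-\gamma P}$, the matrix $A$ is bad for no $q^1_{\mathsf m}$. Then $\mathbb Eq^0_{\mathsf m}(x)$ is a valid reply to every message under both signs, and it reveals nothing about the sign.

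For individual replies, let $\bar p_{\mathsf m}(u)=\sup_{x,y}p(u\mid\mathsf m,x,y)$. Whenever this is positive, define

$$q_{\mathsf m,u}(x)=\frac{p(u\mid\mathsf m,x,1)-p(u\mid\mathsf m,x,-1)}{\bar p_{\mathsf m}(u)}\in[-1,1].$$

The probabilities of the reply $u$ under the two signs differ by $\bar p_{\mathsf m}(u)\,\mathbb E_{\mathcal D_A}[yq_{\mathsf m,u}(x)]$.

The sum of $\bar p_{\mathsf m}(u)$ over all pairs $(\mathsf m,u)$ for which $A$ is bad has mean at most $e^\beta2^{-\gamma P}$. By Markov's inequality, it is at most $e^\beta\tau$, except with probability $2^{-\gamma P}/\tau$. In that case, for every message, the two laws of the reply are within total variation distance $e^\beta\tau$. Coupling the $t$ exchanges one at a time completes the proof. ∎

*Proof of Corollary 3.* The lower bound is Corollary 2 with $\gamma=(1-\rho)/2$ and $e^\beta=2$.

For the upper bound, take $n=\lceil4w/\rho\rceil$ and $\varepsilon=0.1$. The base of the tower in (2) is $2^{O(L)}$, so $\mathcal T\le\mathrm{tow}_{L+\log^*L+O(1)}(1)\le N$.

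With probability $1-o(1)$, every $S_l$ has at most $2N/n$ neurons. The subnet and the names of its neurons then fit into $w(2P/n+1)+NL\le\rho P$ bits. The worker evaluates (1) on one example and clips $\hat f(x)$ to $[-1,1]$. It returns a random sign whose mean is $y$ times the clipped value.

By Theorem 1, the mean of this reply is within $0.1+o(1)$ of $\mathbb E[yf(x)]$. So the reply is the correct sign with probability at least $0.85-o(1)$. ∎

## References

[1] B. Yuan, C. R. Wolfe, C. Dun, Y. Tang, A. Kyrillidis, C. Jermaine. Distributed learning of fully connected neural networks using independent subnet training. *PVLDB* 15(8), 2022.

[2] E. Shulgin, P. Richtárik. Towards a better theoretical understanding of independent subnetwork training. *ICML*, 2024.

[3] G. Yang, J. B. Simon, J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813.

[4] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

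[5] F. Liao, A. Kyrillidis. On the convergence of shallow neural network training with randomly masked neurons. *TMLR*, 2022.

[6] A. Mohtashami, M. Jaggi, S. Stich. Masked training of neural networks with partial gradients. *AISTATS*, 2022.

[7] L. Chizat, P. Marion, Y. Yesbay. Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554.

[8] J. Maass, L. Chizat. Dropout and random gradient masking are asymptotically equivalent in large ResNets. arXiv:2607.16761.

[9] O. Manita, M. Peletier, J. Portegies, J. Sanders, A. Senen-Cerda. Universal approximation in dropout neural networks. *JMLR*, 2022.

[10] J.-H. Yao. Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253.

[11] S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.

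[12] L. Rauchwerger, S. Jegelka, R. Levie. Neural networks with dense computational graphs are not universal approximators. arXiv:2602.07618.

[13] H.-Y. Wang, M. Wang, L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752.

[14] B. Bullins, E. Hazan, T. Koren. The limits of learning with missing data. *NeurIPS*, 2016.

[15] L. Stefanski, R. Carroll. Deconvoluting kernel density estimators. *Statistics*, 1990.

[16] M. Franklin, M. Yung. Communication complexity of secure computation. *STOC*, 1992.

[17] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[18] H. Yamasaki, M. Koashi. Time-efficient constant-space-overhead fault-tolerant quantum computation. *Nature Physics*, 2024.

[19] A. Gál, K. A. Hansen, M. Koucký, P. Pudlák, E. Viola. Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates. *STOC*, 2012.

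[20] U. Maurer. Conditionally-perfect secrecy and a provably-secure randomized cipher. *J. Cryptology*, 1992.

[21] F. Krahmer, R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM J. Math. Anal.*, 2011.

[22] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *PTRF*, 2020.

[23] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[24] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

[25] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
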